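# A short proof of a corrected weak convergence theorem for functional nonlinear mixed effects models

Claude

*Autonomous unpublished manuscript*

**Abstract:** We revisit the main theorem of Kong, Luo, Xie, Zhu and Zhu, which asserts a uniform root-$n$ rate for pointwise maximum likelihood estimators of the fixed effects and a Gaussian limit for their kernel smooth. As printed, its white noise errors contradict its Donsker condition, and its bias term is inadequate for some of the bandwidths it allows. We give a short proof of a corrected statement under standard likelihood and design conditions. For errors with a continuous covariance, an integrable envelope and a Donsker score give both the rate and the limit, with centering at the smoothed true curve. For white noise with continuous variance, under modified envelope and Donsker conditions, a Gaussian limit persists and the rate loses a logarithmic factor. In both cases we determine exactly when the original centering may be used. The argument rests on one law of large numbers and one Taylor expansion, and involves no entropy calculation.

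**MSC2020 subject classifications:** 62G08, 62G20, 60F17.

**Keywords and phrases:** Functional response, kernel smoothing, maximum likelihood, nonlinear mixed effects, weak convergence.

## 1. Introduction

Longitudinal imaging studies record a whole curve of measurements at each of a few visits. A convenient analysis fits a mixed model separately at every location and then smooths the fitted coefficients. Simultaneous confidence bands for these coefficients rest on a functional central limit theorem, which is the subject of this paper.

Suppose that subject $i=1,\dots,n$ is seen at $n_i\le n_0$ visits, and that responses are recorded at points $s_1,\dots,s_M$ of $\mathcal S=[0,1]$. Kong et al. [5], following [8], study the model

$$y_{i,j}(s)=f(\beta(s)+b_i(s),x_{i,j})+\varepsilon_{i,j}(s).\tag{1}$$

Here $f$ is a known link, $\beta:\mathcal S\to\mathbb R^p$ is the fixed effect, and $b_i$ and $\varepsilon_{i,j}$ are centered Gaussian processes with covariances $\Sigma^b$ and $\Sigma^\varepsilon$. They take the errors to be white: $\Sigma^\varepsilon(s,t)=\sigma^2(s)1(s=t)$.

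Let $\hat\beta(s_m)$ be the pointwise maximum likelihood estimator, and let $\tilde\beta$ be its smooth with kernel $K$ and bandwidth $h$. Theorem 3.1 of [5], called *Theorem 0* below, states under nine conditions, called C1–C9 below, that

- (i) $\max_m|\hat\beta(s_m)-\beta(s_m)|=O_p(n^{-1/2})$;
- (ii) $n^{1/2}(\tilde\beta-\beta-h^2B)$ converges weakly to a centered Gaussian process.

Here $B=(\ddot\beta/2+\dot\beta\dot\pi/\pi)\int u^2K(u)\,du$, and $\pi$ is the density of the grid points.

This statement needs repair. The Donsker condition C6 never holds with white errors (Proposition 3.1), so the literal theorem is true only vacuously. If that conflict is removed, (ii) fails for some bandwidths permitted by C9, and under white noise (i) fails as well (Section 4). What we prove is therefore a corrected theorem. Remark 3.1 lists the changes to the hypotheses.

Smoothing pointwise fits is the two-step method of Fan and Zhang [4]. For mean curves, uniform central limit theorems were obtained by Degras [2] and by Berger, Hermann and Holzmann [1]. We borrow from this work the separation of bias, process and noise, and [1] also notes the logarithmic cost of not smoothing. Liu, Li and Morris [7] linearize pointwise quantile estimators uniformly over a grid and center their interpolant at the interpolated truth. Portier [10] treats general indexed Z-estimators, but requires a Donsker condition jointly in the index and the parameter, which [5] does not assume.

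The only proof of Theorem 0 that we know is the one in [5]. It uses a covering number argument, an approximation of kernel sums by integrals, two bounds for kernel-weighted processes imported from [13, 14], and a linearized surrogate model.

This paper makes three contributions. First, keeping the envelope and Donsker conditions of [5] and allowing errors with a continuous covariance, we prove the rate and an exactly centered Gaussian limit without any of those devices (Theorem 3.1). The whole proof is in Sections A.1 and A.2. Second, keeping white noise and modifying those two conditions, we obtain a Gaussian limit from the same lemmas (Theorem 3.2). Third, in both settings we give a necessary and sufficient condition for the centering $\beta+h^2B$ to yield the same limit (Theorem 3.3).

The ingredients are classical. They are the consistency and Taylor arguments of Wald and Cramér [11, Chapter 5], and a bound on the smoothing error by a modulus of continuity, which also appears in [5]. The saving comes from applying one law of large numbers to the log likelihood and its two derivatives together, and from keeping the Taylor remainder as a *relative* error, which survives averaging with nonnegative weights.

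Section 2 defines the estimators, Section 3 states the results, and Section 4 gives examples. The proofs are in the Appendix.

## 2. Methodology

Let $x_i$ collect $n_i$ and the covariates of subject $i$. The triples $(x_i,b_i,\varepsilon_i)$ are independent copies of $(x,b,\varepsilon)$, whose three components are independent. The error processes at different visits are independent and identically distributed, with variance $\sigma^2(s)$. The link is continuous in its first argument. We write $P$ for expectation over one subject and $\mathbb P_n$ for the average over subjects.

With $\varphi(\cdot\,;V)$ the $N(0,V)$ density, the response vector $y(s)$ has conditional density

$$p_\theta(y\mid x)=\int\varphi\{y-f(u,x);v\,\mathrm{Id}\}\,\varphi(u-\alpha;\Omega)\,du,\qquad\theta=(\alpha,v,\Omega),\tag{2}$$

at the parameter value $\theta_0(s)=(\beta(s),\sigma^2(s),\Sigma^b(s,s))$. Let $\Theta$ be a compact parameter set on which $v>0$ and $\Omega$ is positive definite. The Gaussian factors can be differentiated under the integral, so $p_\theta(y\mid x)$ is positive and smooth in $(y,\theta)$. The integrand is an exponential family, so the usual score and information identities hold.

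Put $\ell_s(\theta)=\log p_\theta(y(s)\mid x)$. The estimation has two steps.

- First, let $\hat\theta(s_m)$ maximize $\mathbb P_n\ell_{s_m}$ over $\Theta$, and let $\hat\beta(s_m)$ be its first $p$ coordinates.
- Second, set $\tilde\beta=W\hat\beta$, where

$$Wg(s)=\sum_{m=1}^Mw_m(s)g(s_m),\qquad w_m(s)=\frac{K\{(s_m-s)/h\}}{\sum_kK\{(s_k-s)/h\}}.$$

If the variance components are known, remove them from $\theta$ and insert their true values in (2). Everything below applies to this version too.

## 3. Asymptotic properties

Dots on $\ell_s$ denote derivatives in $\theta$. We regard $L_s=(\ell_s,\dot\ell_s,\ddot\ell_s)$ as a random element of the separable Banach space of continuous functions on $\Theta$, with supremum norm $\|\cdot\|$. Define

$$I(s)=-P\ddot\ell_s(\theta_0(s)),\qquad\psi_s=I(s)^{-1}\dot\ell_s(\theta_0(s)),\qquad\bar\psi_s=E(\psi_s\mid x,b),$$

$$Z_n(s)=n^{1/2}\mathbb P_n\psi_s,\qquad\bar Z_n(s)=n^{1/2}\mathbb P_n\bar\psi_s .$$

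Both processes are centered. A superscript $\beta$ selects the first $p$ coordinates. Weak convergence refers to the supremum norm, with outer probabilities where needed [12].

**Assumption 3.1.** For each $s$, the point $\theta_0(s)$ is interior to $\Theta$ and uniquely maximizes $P\ell_s$, and $I(s)$ is nonsingular.

**Assumption 3.2.** The functions $\beta$, $\sigma^2$ and $\Sigma^b$ are continuous.

**Assumption 3.3.** The grid is a random sample, independent of the subjects, from a distribution $\Pi$ with a continuous positive density $\pi$ on $\mathcal S$. The kernel is a symmetric density that is continuous on $[-1,1]$ and zero elsewhere.

**Assumption 3.4.** As $n\to\infty$, we have $h\to0$, $Mh^2\to\infty$ and $\log M=o(n)$.

We add one of the following two alternatives.

**Assumption 3.5 (correlated errors).** The covariance $\Sigma^\varepsilon$ is continuous. There is an $F$ with $PF<\infty$ and $\|L_s\|\le F$ for all $s$. Each coordinate of $\{\psi_s:s\in\mathcal S\}$ is $P$-Donsker.

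**Assumption 3.6 (white errors).** The errors are white. There are a constant $c>0$ and an $F=F(x,b)\ge0$ with $PF^2<\infty$ and $\|L_s\|\le F+c|\varepsilon(s)|^2$ for all $s$. Each coordinate of $\{\bar\psi_s:s\in\mathcal S\}$ is $P$-Donsker.

**Remark 3.1.** These assumptions compare with those of [5] as follows.

- Assumptions 3.1 and 3.3 correspond to C3, C5 and C7. We make explicit the interior parameter, the invertible information and the independence properties that the proof in [5] uses. Adding the endpoints $0$ and $1$ to the grid changes nothing.
- Assumption 3.4 is weaker than C9, which gives $\log M\le n^\nu$ with $\nu<1$ and eventually $h^{-1}\le M^{1-2/q_1}$ with $q_1<4$.
- Continuity of $\beta$ and $\Sigma^b$ follows from what [5] assumes. Continuity of $\sigma^2$, and of $\Sigma^\varepsilon$ in Assumption 3.5, is added. Example 4.4 shows that the latter cannot simply be omitted.
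- The envelope and Donsker conditions in Assumption 3.5 are C4 and the first half of C6. In [5] they involve only derivatives in $\beta$, and the likelihood equation is expanded as though the variance components were known. When these components are estimated, we impose the conditions on all coordinates of $\theta$.
- Assumption 3.6 is our replacement for C4 and C6 under white noise.
- We do not use C1, C2 or the second half of C6. The derivatives of $\beta$ and $\pi$ are needed only in Theorem 3.3.

**Theorem 3.1.** *Under Assumptions 3.1–3.4 and 3.5,*

*(i) $\max_m|\hat\beta(s_m)-\beta(s_m)|=O_p(n^{-1/2})$;*

*(ii) $n^{1/2}(\tilde\beta-W\beta)=Z_n^\beta+o_p(1)$ uniformly on $\mathcal S$. Hence this process converges weakly to a centered Gaussian process with covariance $\Sigma(s,t)=P\{\psi_s^\beta(\psi_t^\beta)^\top\}$.*

**Remark 3.2.** The result holds on all of $\mathcal S$, endpoints included, and for every bandwidth allowed by C9. The matrix $\Sigma(s,s)$ is the asymptotic covariance of the pointwise maximum likelihood estimator, as anticipated in Remark 3.2 of [5].

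**Theorem 3.2.** *Under Assumptions 3.1–3.4 and 3.6,*

*(i) $\max_m|\hat\beta(s_m)-\beta(s_m)|=O_p\{(\log M/n)^{1/2}\}$;*

*(ii) $n^{1/2}(\tilde\beta-W\beta)=\bar Z_n^\beta+o_p(1)$ uniformly on $\mathcal S$. Hence this process converges weakly to a centered Gaussian process with covariance $\Sigma(s,t)=P\{\bar\psi_s^\beta(\bar\psi_t^\beta)^\top\}$.*

**Remark 3.3.** For a linear link with design matrix $X$, put $V_s=\sigma^2(s)\mathrm{Id}+X\Sigma^b(s,s)X^\top$. Then

$$\bar\psi^\beta_s=\{P(X^\top V_s^{-1}X)\}^{-1}X^\top V_s^{-1}Xb(s),$$

and $\Sigma$ is the sandwich expression in the appendix of [5]. For nonlinear links that expression comes from the surrogate model, and we do not claim that it equals $\Sigma$.

We next turn to the centering in Theorem 0.

**Theorem 3.3.** *Assume the hypotheses of Theorem 3.1 or of Theorem 3.2, together with $\beta\in C^2(\mathcal S)$ and $\pi\in C^1(\mathcal S)$. Put $R_n=W\beta-\beta-h^2B$, and fix a nonempty $\mathcal T\subset\mathcal S$.*

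*(i) The process $n^{1/2}(\tilde\beta-\beta-h^2B)$ converges weakly on $\mathcal T$ to the Gaussian limit of that theorem if and only if $n^{1/2}\sup_{\mathcal T}|R_n|=o_p(1)$.*

*(ii) This condition holds for $\mathcal T=\mathcal S$ if $nh^2\to0$.*

*(iii) It holds for every compact $\mathcal T\subset(0,1)$ if $K$ has bounded variation, $nh^4=O(1)$ and $nh\log M/M\to0$.*

**Remark 3.4.** In either setting, part (i) recovers conclusion (ii) of Theorem 0, with the covariance given above, in every case in which that conclusion is true.

Finally, we record why Assumptions 3.5 and 3.6 must be alternatives.

**Proposition 3.1.** *Suppose that the errors are white with $\sigma^2(s)>0$, and that the information matrix $I_\beta(s)$ for $\beta$ is nonsingular for every $s$. Then the class $\{I_\beta(s)^{-1}\partial_\beta\ell_s(\theta_0(s)):s\in\mathcal S\}$ in C6 is not Donsker.*

## 4. Examples

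In Examples 4.1–4.4 we take

$$y_{i,j}(s)=\beta(s)+b_i+\varepsilon_{i,j}(s),\qquad j=1,2,$$

with $b_i\sim N(0,1)$, $\sigma^2=1$, $\pi=1$, $M=n$, the Epanechnikov kernel, and $\Theta=[-2,2]\times[1/2,2]^2$. Unless stated otherwise, $h=n^{-1/5}$. The estimator $\hat\beta(s_m)$ is the grand mean at $s_m$, truncated to $[-2,2]$. Also $\|L_s\|\le C(1+|y(s)|^2)$, and $\psi_s$ is a fixed function of $(b,\varepsilon(s))$.

If the errors are constant in $s$, then $\psi_s$ does not depend on $s$, and Assumption 3.5 and C1–C9 hold, with $q_1=3$. If the errors are white, then $\bar\psi_s$ does not depend on $s$, and Assumption 3.6 holds. The first two examples apply to both kinds of error.

**Example 4.1 (boundary).** Let $\beta(s)=s$. Then $B=0$, whereas $W\beta(0)=h\{3/8+o_p(1)\}$. The process in Theorem 0(ii) therefore diverges at $s=0$ at rate $n^{3/10}$. This is the familiar boundary bias of local constant smoothing [3].

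**Example 4.2 (interior).** Let $\beta(s)=(s-1/2)^4$ and $h=n^{-1/10}$. Then $B(1/2)=0$, whereas $W\beta(1/2)=h^4\{3/35+o_p(1)\}$. The process diverges at $s=1/2$ at rate $n^{1/10}$.

**Example 4.3 (the logarithm).** Let $\beta=0$ with white errors. With probability tending to one, $n^{1/2}\hat\beta(s_m)=n^{1/2}\mathbb P_nb+\xi_m$ for all $m$, where the $\xi_m$ are independent $N(0,1/2)$ variables. The maximum is asymptotic to $(\log M)^{1/2}$, so Theorem 3.2(i) is sharp.

**Example 4.4 (continuity).** Let $\beta=0$, and let each error process take one value on $[0,1/2]$ and an independent value on $(1/2,1]$. The score class is finite, and C1–C9 hold. The paths of $n^{1/2}\tilde\beta$ are continuous with probability tending to one. Its finite-dimensional limits away from $1/2$ are those of a step function with a nonzero jump. Hence it has no weak limit in the supremum norm.

**Example 4.5 (bounded links).** The envelope in Assumption 3.6 holds for every bounded link. After the term $-|y|^2/(2v)$ is removed from $\log p_\theta$, the rest and its first two derivatives are bounded by $C\,E_\theta\{(1+|y|+|u|^2)^2\mid y,x\}$, where $u$ is the integration variable in (2). The posterior density of $u$ is at most $e^{C(1+|y|)}$ times its Gaussian prior. Thus $E_\theta(e^{a|u|^2}\mid y,x)\le Ce^{C|y|}$ for a small $a>0$, and Jensen's inequality gives $E_\theta(|u|^4\mid y,x)\le C(1+|y|^2)$. Hence $\|L_s\|\le C(1+|\varepsilon(s)|^2)$.

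## Appendix

The letter $C$ denotes a constant that may change from line to line. Besides the classical inequalities of Kolmogorov, Hoeffding and Bernstein, we use three standard facts.

- **(F1)** If $\xi_i$ are independent copies of an integrable element $\xi$ of a separable Banach space, then $E\|n^{-1}\sum_i\xi_i-E\xi\|\to0$. This is Mourier's law of large numbers [6, Corollary 7.10], combined with uniform integrability.
- **(F2)** If a function $D$ of $n$ independent variables changes by at most $a$ when one variable is changed, then $\mathrm{pr}(D-ED>\eta)\le\exp\{-2\eta^2/(na^2)\}$ [9].
- **(F3)** A Donsker class of centered functions is totally bounded in $L_2(P)$, and its empirical process is asymptotically uniformly equicontinuous in that metric [12, Section 2.1.2].

### A.1. Proofs of supporting lemmas

Assumptions 3.1–3.5 are in force in this subsection. The first lemma uses only Assumptions 3.3 and 3.4.

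**Lemma A.1.** *With probability tending to one, for all $s\in\mathcal S$ the window $[s-h,s+h]$ contains at most $CMh$ grid points, and $\sum_mK\{(s_m-s)/h\}\ge Mh/C$.*

*Proof.* By Kolmogorov's bound for the empirical distribution function, an interval $J$ contains $M\Pi(J)+O_p(M^{1/2})$ grid points, uniformly in $J$. Since $M^{1/2}=o(Mh)$, the first claim follows. The kernel is bounded away from zero on $\pm[u_1,u_2]$ for some $0<u_1<u_2<1$. For $h<1/2$, one of the intervals $s\pm h[u_1,u_2]$ lies in $\mathcal S$, which gives the second claim. ∎

**Lemma A.2.** *The map $s\mapsto PL_s$ is continuous, and $\delta_n=\max_m\|(\mathbb P_n-P)L_{s_m}\|=o_p(1)$.*

*Proof.* The response $y(s)$ is continuous in probability, and hence so is $L_s$. By domination, $P\|L_s-L_t\|\to0$ as $t\to s$, which proves the first claim. Put $D_s=\|(\mathbb P_n-P)L_s\|$. By (F1), $ED_s\to0$ for each $s$. Since $|ED_s-ED_t|\le2P\|L_s-L_t\|$ and $\mathcal S$ is compact, $\sup_sED_s\to0$.

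Fix $\tau>0$. Define $D_s'$ like $D_s$, with $L_s1(\|L_s\|\le\tau)$ in place of $L_s$, and put $\rho_s=\|L_s\|1(\|L_s\|>\tau)$. Then $|D_s-D_s'|\le(\mathbb P_n+P)\rho_s$, so

$$D_s\le(D_s'-ED_s')+ED_s+(\mathbb P_n+3P)\rho_s.\tag{3}$$

Conditionally on the grid, (F2) with $a=2\tau/n$ shows that the first term exceeds $\eta$ at some grid point with probability at most $M\exp\{-n\eta^2/(2\tau^2)\}\to0$. The last term is bounded, for all $s$, by $(\mathbb P_n+3P)F1(F>\tau)$. This has mean $4P\{F1(F>\tau)\}$, which is arbitrarily small for large $\tau$. ∎

**Lemma A.3.** *There is an $r_n=o_p(1)$ such that, with probability tending to one,*

$$\big|n^{1/2}\{\hat\theta(s_m)-\theta_0(s_m)\}-Z_n(s_m)\big|\le r_n|Z_n(s_m)|\qquad\text{for all }m.$$

*Proof.* By Lemma A.2, $PL_s(\theta)$ is jointly continuous on $\mathcal S\times\Theta$. For $\eta>0$, the gap $P\ell_s(\theta_0(s))-P\ell_s(\theta)$ is positive on the compact set $\{(s,\theta):|\theta-\theta_0(s)|\ge\eta\}$, and so is bounded away from zero there. At $(s_m,\hat\theta(s_m))$ the gap is at most $2\delta_n$. Therefore $\max_m|\hat\theta(s_m)-\theta_0(s_m)|=o_p(1)$.

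The compact curve $\theta_0(\mathcal S)$ is interior to $\Theta$. With probability tending to one, so are all the segments from $\theta_0(s_m)$ to $\hat\theta(s_m)$. The likelihood equations then give

$$\mathbb P_n\dot\ell_{s_m}(\theta_0(s_m))=H_m\{\hat\theta(s_m)-\theta_0(s_m)\},$$

where $H_m$ is the average of $-\mathbb P_n\ddot\ell_{s_m}$ over the $m$th segment. Lemma A.2 and uniform continuity give $\max_m|H_m-I(s_m)|=o_p(1)$. Moreover, $I(s)^{-1}$ is continuous and hence bounded. Thus

$$n^{1/2}\{\hat\theta(s_m)-\theta_0(s_m)\}=H_m^{-1}I(s_m)Z_n(s_m),$$

and we take $r_n=\max_m|H_m^{-1}I(s_m)-\mathrm{Id}|$, in the operator norm. ∎

### A.2. Proof of Theorem 3.1

The map $s\mapsto\psi_s$ is continuous in probability, and by (F3) its range is relatively compact in $L_2(P)$. It is therefore continuous in $L_2(P)$, and uniformly so on $\mathcal S$. The Donsker property and (F3) now give

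$$\sup_s|Z_n(s)|=O_p(1),\qquad\sup_{|s-t|\le h}|Z_n(s)-Z_n(t)|=o_p(1).\tag{4}$$

Part (i) follows from the first bound and Lemma A.3.

By Lemma A.1, with probability tending to one the weights $w_m(s)$ are defined for every $s$. They are nonnegative, sum to one, and vanish when $|s_m-s|>h$. Averaging Lemma A.3 with these weights yields

$$\sup_s\big|n^{1/2}(\tilde\beta-W\beta)(s)-Z_n^\beta(s)\big|\le r_n\sup_s|Z_n(s)|+\sup_{|s-t|\le h}|Z_n(s)-Z_n(t)|=o_p(1).$$

Since $Z_n^\beta$ converges weakly to the stated Gaussian process, part (ii) follows. ∎

### A.3. Proof of Theorem 3.2

*Step 1: the lemmas remain valid.* The conclusions of the first paragraph of the proof of Lemma A.2 depend only on the law of each $L_s$. These laws are unchanged if $\varepsilon(s)$ is replaced by $\sigma(s)\zeta$, with a single standard normal vector $\zeta$. After this replacement $L_s$ is again continuous in probability and dominated, so the paragraph applies. The replacement also leaves $\bar\psi_s$ unchanged, and shows that it is continuous in $L_1(P)$. As in Section A.2, it follows that (4) holds for $\bar Z_n$.

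In (3), only the last term needs a new bound. We have

$$\rho_s\le2F1(2F>\tau)+U_s,\qquad U_s=2c|\varepsilon(s)|^21\{2c|\varepsilon(s)|^2>\tau\}.$$

The term in $F$ is handled as before. For a small fixed $\lambda>0$ and any $\eta>0$, Gaussian tails give $\sup_sPe^{\lambda U_s}\le e^{\lambda\eta/2}$ once $\tau$ is large. Then $PU_s\le\eta/2$, and Markov's inequality gives

$$\mathrm{pr}\big(\max_m\mathbb P_nU_{s_m}>\eta\big)\le Me^{-n\lambda\eta/2}\to0.$$

Thus Lemma A.2 holds, and with it Lemma A.3.

*Step 2: proof of (ii).* Order the grid and put $N_m=Z_n(s_m)-\bar Z_n(s_m)$. Let $\mathcal A$ be the $\sigma$-field generated by the grid and all $(x_i,b_i)$. Given $\mathcal A$, the $N_m$ are independent and centered. Since $|\psi_s|\le C(F+|\varepsilon(s)|^2)$,

$$E(|N_m|^2\mid\mathcal A)\le C\,\mathbb P_n(1+F^2)=O_p(1),$$

with a bound that does not depend on $m$.

Apply Kolmogorov's maximal inequality, conditionally on $\mathcal A$, to the coordinates of $N_m$ and to $|N_m|-E(|N_m|\mid\mathcal A)$. Their sums over blocks of consecutive indices are uniformly $O_p(M^{1/2})=o_p(Mh)$. With Lemma A.1 this gives

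$$\sup_s\frac1{Mh}\sum_{m:|s_m-s|\le h}|N_m|=O_p(1),\qquad\text{hence}\qquad\sup_s\sum_mw_m(s)|N_m|=O_p(1).\tag{5}$$

Now approximate $K$ on $[-1,1]$ within $\eta$ by a step function. In $\sum_mw_m(s)N_m$, the step function contributes a fixed number of block sums divided by at least $Mh/C$, which is $o_p(1)$ uniformly in $s$. By (5), the approximation error contributes $\eta\,O_p(1)$, where the $O_p(1)$ term does not depend on $\eta$. Hence $\sup_s|\sum_mw_m(s)N_m|=o_p(1)$.

Averaging Lemma A.3 bounds $|n^{1/2}(\tilde\beta-W\beta)(s)-\bar Z_n^\beta(s)|$ by

$$r_n\Big\{\sup_t|\bar Z_n(t)|+\sum_mw_m(s)|N_m|\Big\}+\Big|\sum_mw_m(s)N_m\Big|+\sup_{|t-s|\le h}|\bar Z_n(t)-\bar Z_n(s)|.$$

Each term is $o_p(1)$ uniformly in $s$, which proves (ii).

*Step 3: proof of (i).* Split $\psi_s$ according to whether $|\varepsilon(s)|^2\le F$. The two parts are bounded by $CF$ and $C|\varepsilon(s)|^2$, respectively. Center them given $\mathcal A$. Apply Hoeffding's inequality to the first, Bernstein's inequality for subexponential variables to the second, and a union bound over $m$. This gives

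$$\max_m|N_m|=O_p\big\{(\log M)^{1/2}(1+\mathbb P_nF^2)^{1/2}+n^{-1/2}\log M\big\}=O_p\{(\log M)^{1/2}\}.$$

Lemma A.3 and $\sup_s|\bar Z_n(s)|=O_p(1)$ complete the proof. ∎

### A.4. Proof of Theorem 3.3

*Proof of (i).* Let $Y_n$ be $Z_n^\beta$ or $\bar Z_n^\beta$, according to the setting. The process in question equals $Y_n+n^{1/2}R_n+o_p(1)$, so the condition is sufficient.

Conversely, suppose that this process has the same weak limit as $Y_n$. Then $n^{1/2}R_n$ is asymptotically tight on $\mathcal T$. It depends only on the grid, and so is independent of $Y_n$. Characteristic functions therefore factor. Since a Gaussian characteristic function has no zeros, $n^{1/2}R_n(s)\to0$ in probability for each $s\in\mathcal T$. Asymptotic tightness makes this convergence uniform [12, Theorem 1.5.4]. ∎

*Proof of (ii).* We have $|W\beta-\beta|\le h\sup|\dot\beta|$, and $B$ is bounded. Hence $\sup_{\mathcal S}|R_n|=O_p(h)$. ∎

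*Proof of (iii).* Let $\Pi_M$ be the empirical distribution of the grid. Let $\Delta$ be the supremum of $|\Pi_M(J)-\Pi(J)|$ over intervals $J$ of length at most $2h$. Apply Bernstein's inequality to the $O(M^2)$ intervals of length at most $3h$ with endpoints in $M^{-1}\mathbb Z$, and sandwich the remaining intervals between these. This gives $\Delta=O_p\{(h\log M/M)^{1/2}\}=o_p(h)$.

For $s\in[h,1-h]$, put $k_s(t)=K\{(t-s)/h\}$ and $g_s(t)=k_s(t)\{\beta(t)-\beta(s)\}$. Both vanish outside $[s-h,s+h]$, and their total variations are $O(1)$ and $O(h)$. Integration by parts against $\Pi_M-\Pi$, Taylor's formula and the symmetry of $K$ give, uniformly in $s$,

$$\int k_s\,d\Pi_M=h\pi(s)+o(h)+O(\Delta),\qquad\int g_s\,d\Pi_M=h^3\pi(s)B(s)+o(h^3)+O(h\Delta).$$

The second integral divided by the first is $W\beta(s)-\beta(s)$. Hence

$$\sup_{[h,1-h]}|R_n|=o_p(h^2)+O_p\{(h\log M/M)^{1/2}\},$$

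which is $o_p(n^{-1/2})$ under the stated conditions. ∎

### A.5. Proof of Proposition 3.1

Let $g_s$ be the first coordinate of $I_\beta(s)^{-1}\partial_\beta\ell_s(\theta_0(s))$. It is a function of $(y(s),x)$ with $E(g_s\mid x)=0$ and $Pg_s^2=\{I_\beta(s)^{-1}\}_{11}>0$. Put $\gamma(s)=E\,\mathrm{var}(g_s\mid x,b)$.

Given $(x,b)$, the vector $y(s)$ has a positive Lebesgue density. If $\gamma(s)=0$, then $g_s$ is almost surely a function of $x$ alone, and so $g_s=E(g_s\mid x)=0$, a contradiction. Thus $\gamma>0$ on the uncountable set $\mathcal S$, and for some $\eta>0$ infinitely many points satisfy $\gamma(s)>\eta$.

For two such points $s\ne t$, the variables $g_s$ and $g_t$ are independent given $(x,b)$. Therefore

$$P(g_s-g_t)^2\ge\gamma(s)+\gamma(t)>2\eta.$$

The class is not totally bounded in $L_2(P)$, so by (F3) it is not Donsker. ∎
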